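# On the Storage Cost of Data Homogeneity in Multi-Agent Non-convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic gradient descent (DSGD) has a short transient time when its $n$ agents sample from the same distribution. For a finite dataset, this means storing $n$ copies of the data. We ask how many copies are needed. For non-convex losses with Lipschitz Hessians, and on any graph, we show that a placement of the data contributes $n^3\tau^4$ to the transient time, where $\tau$ is an explicit measure of imbalance. The matching lower bound holds, up to an explicit dataset size, even if the placement is shuffled or chosen after inspecting the data. We then determine the trade-off between copies, dataset size and transient time on tori and expanders. On a ring with $mn$ samples and $r\ll\sqrt n$ copies, the optimal transient time is $\Theta(n^{11}/r^{12})$ while the local storage $mr$ is below that order. Above it, the transient time drops to $O(n^5)$, the best published bound for identical data. About $\sqrt n$ copies always suffice on a ring, and $n^{1/3}$ on an expander.

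## I. Introduction

A network of $n$ agents is given $N=mn$ training samples and has to solve

$$\min_{\theta\in\mathbb R^d} f(\theta):=\frac1N\sum_{z=1}^N\ell_z(\theta),\tag{1}$$

where the losses $\ell_z$ are smooth and possibly non-convex. Under DSGD, each agent takes stochastic gradient steps on the samples it stores and averages its iterate with those of its neighbors. After a *transient time*, the method attains the rate of centralized SGD with batch size $n$ [3], [4].

Li and Wai [1], [2] showed that this time is much shorter when the local Hessians are equal and Lipschitz. Their experiment in [1] obtains homogeneous data by handing the pooled dataset to every agent, which multiplies the storage by $n$. The usual substitute is to shuffle the data once and deal it out. The local objectives are then close at any fixed point, but the iterates of DSGD depend on the shuffle.

Later analyses sharpen the role of the graph. Takezawa et al. [5] replace the spectral gap in the noise term by an average over the spectrum. Versini et al. [6] expand the strongly convex bias using the pseudo-inverse of the graph Laplacian. The works [7], [8] adapt the topology to given local data. Shuffled data are studied in [9], and replication is used against stragglers in [10]. These results leave open the following question:

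> *How many copies of the data, stored where, make DSGD as fast as it is with homogeneous data?*

Our contributions are as follows.

- We bound the error of DSGD for every graph and placement. Only the imbalance that can be detected from the samples drawn so far enters the bound.
- We construct a dataset on which DSGD itself discovers a nearly worst direction for whichever placement is used. This gives a matching lower bound.
- On tori and expanders, we show that it is optimal to divide the network into regions and deal one shuffled copy in each. With a single copy, shuffling helps precisely when the first epoch outlasts the heterogeneous transient time, up to constants.

Several ideas are borrowed. The linearization of local gradients is from [1], the trace bound on the noise follows [5], and our summation by parts is the Poisson equation method [19]. Using the iterate as a memory of past samples appears in [11], [12], and the packing of directions in [13]. Lemma 5 adapts Bakhvalov's lower bound for Monte Carlo integration [14].

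**Notations.** For arrays $X,Y$ of $n$ vectors, $\langle X,Y\rangle_n=\frac1n\sum_i\langle X_i,Y_i\rangle$, with norm $\|X\|_n$. Matrices act on the array index, and $J=\mathbf 1\mathbf 1^\top/n$. The norm $\|g\|_{C^3}$ is the supremum of the operator norms of the derivatives of $g$ of orders $0$ to $3$. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n,m,r,d,T$ or the step size.

## II. Problem Statement and Assumptions

Throughout, $n,m\ge2$.

**A1.** The mixing matrix $W$ is symmetric, doubly stochastic and positive semidefinite, with spectral gap $\rho=1-\|W-J\|>0$.

Let $G=(I-W)^\dagger$ and define

$$\|X\|_G^2=\langle X,GX\rangle_n,\qquad \mathcal D(X)=\langle X,(I-W)X\rangle_n,$$

$$\kappa_p=\tfrac1n\operatorname{tr}G^p,\qquad K=\sum_{s\ge0}\|W^s-J\|_{\infty\to\infty}\ \ge\ 1/\rho .$$

A *placement* is a nonnegative matrix $P\in\mathbb R^{n\times N}$ with row sums $1$ and column sums $1/m$. Agent $i$ stores the samples with $P_{iz}>0$ and has objective $f_i=\sum_zP_{iz}\ell_z$, so that $f=\frac1n\sum_if_i$. The placement *uses at most $r$ copies* if it has at most $rN$ nonzero entries. Starting from $\theta_i^0=0$, DSGD runs

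$$\theta_i^{t+1}=\sum_jW_{ij}\theta_j^t-\gamma\nabla\ell_{z_i^{t+1}}(\theta_i^t).\tag{2}$$

Given $P$, the draws $z_i^{t}$ are independent, with laws given by the rows of $P$. We write $\bar\theta^t$ for the average iterate.

Since the placement is ours to choose, we impose regularity on the samples.

**A2.** Each $\ell_z$ is twice differentiable, $\|\nabla^2\ell_z\|\le1$, and $\nabla^2\ell_z$ is $1$-Lipschitz.

**A3.** We have $\|\nabla\ell_z-\nabla f\|\le1$ everywhere, and $f(0)-f^\star\le1$, where $f^\star=\inf f$.

Other fixed constants are handled by rescaling the losses.

### A. Transient Time: Known Results

A *placement rule* returns a possibly random placement, and may use the losses, $W$, $\gamma$ and $T$. Its error is

$$\mathrm{Err}(\gamma,T)=\sup\ \frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^t)\|^2,$$

where the supremum is over datasets of size $N$, in any dimension, that satisfy A2–A3. Fix a sufficiently large constant $A$. The transient time $T_{\rm tr}$ is the least $T_1$ such that, for every $T\ge T_1$, some $\gamma$ gives $\mathrm{Err}(\gamma,T)\le A/\sqrt{nT}$.

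Let $\varsigma^2$ bound the mean squared gradient dissimilarity, and let $\varsigma_H$ bound the largest Hessian dissimilarity. In this normalization, [2, Eq. (22)] and [5, Theorem 1] give, respectively,

$$T_{\rm tr}\lesssim\frac{n^{5/3}}{\rho^{8/3}}+\frac{n^3\varsigma_H^4}{\rho^4},\qquad T_{\rm tr}\lesssim\frac n{\rho^2}+n^3\Big(\kappa_1+\frac{\varsigma^2}{\rho^2}\Big)^2.\tag{3}$$

The second bound is for the variant of (2) that averages after the gradient step.

## III. Main Results

A scalar example identifies the relevant quantity. Call $v\in\{\pm1\}^N$ a *labeling*, let $\tilde v$ be $v$ minus its mean, and set $q(v)=\|Pv\|_G^2$. For $0<\epsilon\le1/4$ and $\gamma\le\rho/2$, consider

$$\ell_z(\theta)=\tfrac12(\theta-1)^2+\tfrac\epsilon2\tilde v_z\theta^2.\tag{4}$$

The minimizer of $f$ is $1$. Put $b=P\tilde v$, which has mean zero, and $H=I-W+\gamma(I+\epsilon\operatorname{diag}b)$. The vector of expected iterates obeys $\mu^{t+1}=(I-H)\mu^t+\gamma\mathbf 1$. As $\|I-H\|\le1-\gamma/2$, it converges geometrically to $\mu^\infty=\gamma H^{-1}\mathbf 1$.

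Take $\phi=\mathbf 1-\alpha Gb$ with $\alpha=\epsilon\gamma/2$. Since $H\succ0$ and $\|Gb\|_n^2\le q(v)/\rho$,

$$\begin{aligned}\langle\mathbf 1,\mu^\infty\rangle_n&\ge2\langle\mathbf 1,\phi\rangle_n-\gamma^{-1}\langle\phi,H\phi\rangle_n\\&\ge1+\Big(2\alpha\epsilon-\frac{2\alpha^2}\gamma\Big)q(v)=1+\frac{\epsilon^2\gamma}2q(v).\end{aligned}\tag{5}$$

Thus the labeling causes a bias of order at least $\gamma q(v)$. We define the *imbalance* of a placement by

$$\tau(P)=\max_{v}q(v)\le1/\rho.$$

Shuffling makes $q(v)$ small for any fixed $v$. What matters, therefore, is whether DSGD can find a bad $v$ after the shuffle.

### A. Convergence of DSGD: Arbitrary Placements

For a possibly random placement, define the *visible imbalance* $\hat\tau_T$ by

$$\hat\tau_T^2=\sup\ \mathbb E\max_{t\le T}\|Pg^t\|_G^4.$$

The supremum is over arrays $g^t=(g^t_z)_{z\le N}$ of vectors of norm at most one, where $g^t$ is a function of the draws in steps $1,\dots,t$.

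The $\pi/2$ theorem [15] states that, for $Q\succeq0$ and $\|g_z\|\le1$,

$$\sum_{z,z'}Q_{zz'}\langle g_z,g_{z'}\rangle\le\frac\pi2\max_{v\in\{\pm1\}^N}v^\top Qv.\tag{6}$$

Hence $\hat\tau_T\le\frac\pi2\tau(P)$ for a fixed placement.

**Theorem 1.** *Under A1–A3, if $\gamma\le c\rho$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^t)\|^2\lesssim\frac1{\gamma T}+\frac\gamma n+\gamma^2\hat\tau_T^2+\gamma^4\kappa_1^2+\min\{\gamma^2,\gamma^4\kappa_2^2\}.$$

For the converse, we measure the imbalance over $h$ gossip steps:

$$q_h(v)=\sum_{j<h}\|W^jP\tilde v\|_n^2,\qquad\tau_h(P)=\max_vq_h(v).$$

For $\lambda\in[0,1)$, the inequality $(1-u)^h\le1/(1+hu)$ with $u=1-\lambda^2$ gives

$$\frac1{2(1-\lambda)+1/h}\le\sum_{j<h}\lambda^{2j}\le\frac1{1-\lambda}.\tag{7}$$

Therefore $q_h\le q$, and $\tau_h\ge\tau/3$ when $h\ge1/\rho$. Also $\tau_h\le h$.

**Theorem 2.** *Under A1, let $h\ge1$ be an integer and $0<\tau_0\le\min\{h,1/\rho\}$. Suppose that*

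$$\gamma\le\frac cK,\qquad T\ge\frac{Cmh}{\tau_0},\qquad\gamma T\ge C\Big(n+\frac h{\tau_0}\Big)\ln(NT).\tag{8}$$

*There is a dataset in dimension $O(TN^2)$, satisfying A2–A3, on which every placement with $\tau_h(P)\ge\tau_0$ has*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^t)\|^2\ge c\gamma^2\tau_0^2.$$

The dataset is fixed before the placement, so the bound applies to random and data-dependent rules. Let

$$T_0=n\rho^{-2}+n^{5/3}\kappa_1^{4/3}+\min\{n^3,\,n^{5/3}\kappa_2^{4/3}\}.$$

**Corollary 1.**

*(a) A fixed placement has $T_{\rm tr}\lesssim n^3\tau(P)^4+T_0$.*

*(b) Suppose a rule only returns placements with $\tau_h(P)\ge\tau_0$, where $h\lesssim1/\rho$. Put $T_*=n^3\tau_0^4$. If $T_*\ge C(nK^2+n^{5/3})$ and $mh/\tau_0\le cT_*$, then $T_{\rm tr}\gtrsim T_*$.*

Taking $h=\lceil1/\rho\rceil$ and $\tau_0=\tau(P)/3$ shows that $n^3\tau(P)^4$ is the exact order in this range, on every graph. This remains true under the best assignment of samples to the columns of $P$.

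### B. Convergence of DSGD: Optimal Number of Copies

To avoid rounding, let $n$ and $r$ be powers of two. We consider two families of networks:

- the lazy random walk on a torus of fixed dimension $D$, for which we set $\nu=2/D$;
- expanders, meaning that $\rho$ is bounded below, for which we set $\nu=0$.

Constants may depend on $D$ or on the lower bound for $\rho$.

We use the following standard properties. The $k$th smallest nonzero eigenvalue of $I-W$ is $\asymp(k/n)^\nu$, and $K\lesssim n^\nu+\ln n$; see [16]. For each $r\le n$, the agents can be divided into $r$ equal *regions* such that:

- **(R1)** $\|\phi-\phi_{\rm reg}\|_n^2\lesssim(n/r)^\nu\mathcal D(\phi)$ for all $\phi$, where $\phi_{\rm reg}$ averages $\phi$ over each region.
- **(R2)** Region $j$ supports a function $0\le\phi_j\le1$ with $\langle\mathbf 1,\phi_j\rangle_n\gtrsim1/r$ and $\mathcal D(\phi_j)\lesssim(r/n)^\nu/r$.

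On a torus, take boxes of aspect ratio at most two, the Poincaré inequality on a box, and tent functions. On an expander, take any partition and indicator functions.

*Regional shuffling* deals an independently shuffled copy of the dataset evenly among the agents of each region. Each agent samples uniformly from its $mr$ samples. Define

$$T_r=\frac{n^{3+4\nu}}{r^{4+4\nu}},\qquad T_{\rm hom}=n^{1+2\nu}+n^{5/3},\qquad r_0=\min\Big\{n^{1/2},\,n^{\frac{1+3\nu}{3+3\nu}}\Big\}.$$

Then $T_{r_0}\asymp T_{\rm hom}$. Up to constants, $T_{\rm hom}$ is no larger than either bound in (3) for identical data.

**Theorem 3.**

*(a) Regional shuffling has $T_{\rm tr}\lesssim T_r+T_{\rm hom}$. If $r\ge r_0$ or $mr\ge T_r$, it has $T_{\rm tr}\lesssim T_{\rm hom}$.*

*(b) If $r\le cr_0$ and $mr\le cT_r$, every rule using at most $r$ copies has $T_{\rm tr}\gtrsim T_r$.*

The number of copies needed to reach $O(T_{\rm hom})$ is therefore of order $\max\{1,r_\star\}$, where

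$$r_\star=\min\big\{r_0,\ (n^{3+4\nu}/m)^{1/(5+4\nu)}\big\}.$$

| Network | $T_r$ | $T_{\rm hom}$ | $r_\star$ |
|---|---|---|---|
| Ring | $n^{11}/r^{12}$ | $n^5$ | $\min\{n^{1/2},(n^{11}/m)^{1/13}\}$ |
| 2D torus | $n^7/r^8$ | $n^3$ | $\min\{n^{1/2},(n^7/m)^{1/9}\}$ |
| Expander | $n^3/r^4$ | $n^{5/3}$ | $\min\{n^{1/3},(n^3/m)^{1/5}\}$ |

For comparison, consider regional shuffling on a ring. On the dataset of Theorem 2, $\varsigma_H$ is of order one for all $r\le n/2$, so the first bound in (3) stays at $n^{11}$. Appendix D gives $\varsigma^2\lesssim1/r$ with high probability, which turns the second into $n^{11}/r^2$. The true order in the range of part (b) is $n^{11}/r^{12}$.

For $r=1$, no split of the data improves on $n^3/\rho^4$ when $m\le cn^3/\rho^4$, whereas a random split attains $O(T_{\rm hom})$ when $m\ge Cn^3/\rho^4$.

## IV. Proof Outline

This section derives the results from five lemmas, which are proved in the appendices. Write

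$$X_i^t=\theta_i^t-\bar\theta^t,\qquad F_i^t=\nabla f_i(\theta_i^t),\qquad\xi_i^t=\nabla\ell_{z_i^{t+1}}(\theta_i^t)-F_i^t.$$

Then $X^t=U^t+V^t$, where $U^0=V^0=0$ and

$$U^{t+1}=WU^t-\gamma(I-J)\xi^t,\qquad V^{t+1}=WV^t-\gamma(I-J)F^t.$$

Put $\hat\tau=\hat\tau_T$ and $\beta=\gamma\hat\tau+\gamma^2\kappa_1$. For a real random variable $Y$, let $|Y|_2=(\mathbb EY^2)^{1/2}$.

**Lemma 1 (Consensus Error).** *Let $\gamma\le\rho/2$ and $t\le T$. Surely, $\|X^t\|_n,\|U^t\|_n\le2\gamma/\rho$. If $\gamma K\le1/2$, then also $\max_i\|X_i^t\|\le2\gamma K$. Moreover,*

$$|\mathcal D(U^t)|_2\lesssim\gamma^2,\qquad\big|\|U^t\|_G^2\big|_2\lesssim\gamma^2\kappa_2,$$

$$\big|\|X^t\|_n^2\big|_2\lesssim\beta,\qquad\Big|\frac1T\sum_{s<T}\mathcal D(V^s)\Big|_2\lesssim\gamma\beta.$$

*Proof of Theorem 1.* Let $\mathbb E_t$ condition on $P$ and the first $t$ steps, and let $\mathrm{Av}=\frac1T\sum_{t<T}\mathbb E$. Put $a_t=\|\nabla f(\bar\theta^t)\|$ and define $\eta^t$ by

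$$\bar\theta^{t+1}=\bar\theta^t-\gamma\big(\nabla f(\bar\theta^t)+\eta^t\big).$$

Then $\|\eta^t\|\le2$, and $\eta^t$ has conditional variance at most $1/n$. Let $\Gamma_t(y)$ be the array with entries $\nabla^2f_i(\bar\theta^t)y$. By A2, for every vector $y$,

$$\big|\langle y,\mathbb E_t\eta^t\rangle-\langle\Gamma_t(y),X^t\rangle_n\big|\le\tfrac12\|y\|\,\|X^t\|_n^2.\tag{9}$$

Set $\Gamma^t=\Gamma_t(\nabla f(\bar\theta^t))$. Each of $\Gamma^t$, $\Gamma_t(\eta^t)$ and $\Gamma^{t+1}-\Gamma^t$ equals $P$ times an array determined by the first $t+1$ steps. Normalizing these arrays gives a random variable $Z\le\rho^{-1/2}$, with $\mathbb EZ^4\le3\hat\tau^2$, such that for all $t<T$,

$$\begin{gathered}\|\Gamma^t\|_G\le Za_t,\qquad\|\Gamma_t(\eta^t)\|_G\le Z\|\eta^t\|,\\ \|\Gamma^{t+1}-\Gamma^t\|_G\le Z\gamma\big(\|\eta^t\|+3a_t+a_t^2\big).\end{gathered}\tag{10}$$

The last bound holds because the entries of the corresponding array have norm at most $(1+a_t)\|\bar\theta^{t+1}-\bar\theta^t\|$.

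Lemma 1 and Cauchy–Schwarz give

$$\mathrm{Av}[Z^2\mathcal D(V^t)]+\mathrm{Av}\|X^t\|_n^4\lesssim\beta^2,\qquad\mathrm{Av}[Z^2\mathcal D(U^t)]\lesssim\gamma^2\hat\tau.\tag{11}$$

We repeatedly use $|\langle\Gamma,Y\rangle_n|\le\|\Gamma\|_G\,\mathcal D(Y)^{1/2}$ for mean-zero $Y$.

Since $\mathbb E\|\eta^t\|^2\le1/n+\mathbb E\langle\eta^t,\mathbb E_t\eta^t\rangle$, (9)–(11) and Young's inequality yield $\mathrm{Av}\|\eta^t\|^2\lesssim1/n+\beta^2+\gamma^2\hat\tau$. As $\kappa_1\ge1/2$, we have $\gamma^3\hat\tau\lesssim\beta^2$, and so

$$\gamma\,\mathrm{Av}\|\eta^t\|^2\lesssim\gamma/n+\beta^2.\tag{12}$$

Smoothness gives

$$f(\bar\theta^{t+1})\le f(\bar\theta^t)-\gamma a_t^2-\gamma\langle\nabla f(\bar\theta^t),\eta^t\rangle+\gamma^2(a_t^2+\|\eta^t\|^2).$$

Summing and applying (9)–(12), we obtain

$$\tfrac12\mathrm{Av}\,a_t^2+\frac{\mathbb Ef(\bar\theta^T)-f^\star}{\gamma T}\le\frac1{\gamma T}+C\Big(\frac\gamma n+\beta^2\Big)+|\mathcal N|,\tag{13}$$

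where $\mathcal N=\mathrm{Av}\langle\Gamma^t,U^t\rangle_n$.

We bound $\mathcal N$ in two ways. Directly from (10) and (11),

$$|\mathcal N|\le\tfrac14\mathrm{Av}\,a_t^2+C\gamma^2\hat\tau.$$

Alternatively, $U^t=G(U^t-U^{t+1})-\gamma G\xi^t$ and $\mathbb E_t\xi^t=0$. Summation by parts gives

$$\mathcal N=\mathrm{Av}\langle\Gamma^{t+1}-\Gamma^t,GU^{t+1}\rangle_n-\tfrac1T\mathbb E\langle\Gamma^T,GU^T\rangle_n.$$

Insert (10). For the $a_t^2$ term and the boundary term, use the sure bound $\|U^t\|_n\le2\gamma/\rho$. For the other terms, use Young's inequality and $\mathbb E[Z^2\|U^{t+1}\|_G^2]\lesssim\hat\tau\gamma^2\kappa_2$. This gives

$$|\mathcal N|\le C\Big(\gamma+\frac{\gamma^2}{\rho^2}\Big)\mathrm{Av}\,a_t^2+C\Big(\frac\gamma n+\beta^2+\gamma^3\hat\tau\kappa_2\Big)+\frac{2\gamma}{\rho^2T}\mathbb Ea_T.$$

Here $a_T\le\frac12+\frac12a_T^2\le\frac12+f(\bar\theta^T)-f^\star$. For $\gamma\le c\rho$, the first and last terms are therefore absorbed in (13), at a cost of $O(1/(\gamma T))$.

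Taking the better of the two bounds leaves the term

$$\gamma^2\hat\tau\min\{1,\gamma\kappa_2\}\le\gamma^2\hat\tau^2+\min\{\gamma^2,\gamma^4\kappa_2^2\}.\qquad\square$$

For Theorem 2, we make DSGD carry out a computation. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let $\operatorname{clip}(y)=y\chi(\|y\|^2)$. Split $\theta$ into a scalar clock $s$ and vector *registers* $\theta[1],\dots,\theta[t_*]$, where $t_*=\lfloor T/4\rfloor$.

**Lemma 2 (Write-Once Registers).** *Let $\gamma\ge1/T$. Let $g_t(\theta[1],\dots,\theta[t-1];z)$ be smooth maps with $\|g_t(\cdot;z)\|_{C^3}\le T^{-11}$. There are losses $\ell_z^\circ$ with $\|\ell_z^\circ\|_{C^3}\le C/T$ under which DSGD behaves as follows up to time $T$.*

- *Register $t$ is zero before step $t$.*
- *At step $t$, agent $i$ sets it to $g_t(\theta_i^{t-1};z_i^t)$.*
- *Afterwards, it is only multiplied by $W$.*

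**Lemma 3 (Finding a Bad Labeling).** *Assume (8), and let $(u_v)$ be unit vectors indexed by labelings. There are maps as in Lemma 2, independent of $P$, such that at step $t_*$ all agents write the same vector $\delta_*u_{\hat v}$. Here $\delta_*\le1/5$ and $\ln(1/\delta_*)\lesssim(n+h/\tau_0)\ln(NT)$. The earlier registers have dimension $O(N^2)$ each. If $\tau_h(P)\ge\tau_0$, then $q(\hat v)\ge\tau_0/4$ with probability at least $1/2$.*

*Proof of Theorem 2.* Choose $2^N$ unit vectors $u_v$ in dimension $O(N)$ whose pairwise inner products are at most $1/800$ in absolute value. Normalized random sign vectors have this property with positive probability.

Let $\Phi$ be a smooth function on $[0,\infty)$ such that $\Phi'(\alpha)=-\alpha$ on $[0,\frac14]$, $\Phi'<0$ on $(0,1)$, $\Phi'(\alpha)=\alpha-1$ on $[\frac12,3]$, and $\Phi'=0$ on $[4,\infty)$. Let $\psi$ be smooth, zero on $(-\infty,\frac14]$, and equal to $\alpha^2/2$ on $[\frac12,\infty)$. With $w=\theta[t_*]$ and the losses $\ell_z^\circ$ from Lemmas 2 and 3, set

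$$\ell_z(\theta)=\ell_z^\circ(\theta)+\epsilon\,\Phi(\|w\|)+\epsilon^2\chi(\|w\|^2/9)\sum_v\tilde v_z\,\psi(\langle u_v,w\rangle).$$

If $\|w\|\le5$ and $j$ of the products $\langle u_v,w\rangle$ are at least $1/4$, then $j/4\le5\sqrt{j+j^2/800}$. Hence $j\le800$. A small absolute constant $\epsilon$ therefore ensures $\|\ell_z\|_{C^3}\le1/2$, which implies A2–A3.

The added terms have zero gradient at $w=0$, so Lemma 3 still describes the run up to step $t_*$. From then on, $\ell_z^\circ$ does not act on $w$. At $w=\alpha u_{\hat v}$ with $0\le\alpha\le3$,

$$\nabla_w\ell_z=\epsilon\big(\Phi'(\alpha)+\epsilon\,\tilde{\hat v}_z\,\psi'(\alpha)\big)u_{\hat v}.\tag{14}$$

The iterates thus have the form $w_i=\alpha_iu_{\hat v}$ as long as all $\alpha_i\in[0,3]$.

Initially the $\alpha_i$ are equal, and they grow by the factor $1+\epsilon\gamma$ per step until they pass $1/5$. For small $\epsilon$, the bracket in (14) is at most $-c$ on $[\frac18,0.9]$ and at least $c$ on $[1.1,3]$. By Lemma 1 and (8), each $\alpha_i$ is within $0.01$ of the mean $\bar\alpha$, which moves by at most $\gamma\le0.01$ per step. Consequently $\bar\alpha$ enters $[0.7,1.3]$ within $C\gamma^{-1}\ln(1/\delta_*)\le T/8$ steps and never leaves.

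From time $\lceil3T/8\rceil$ on, the $\alpha_i$ therefore follow DSGD on example (4) exactly, with labeling $\hat v$ and step size $\epsilon\gamma$. Condition on the draws up to that time, and suppose that $q(\hat v)\ge\tau_0/4$. By (5), for $t\ge T/2$ the conditional mean of $\bar\alpha^t-1$ is at least

$$\epsilon^3\gamma\tau_0/8-Ce^{-\epsilon\gamma T/20}\ge c\gamma\tau_0.$$

The last step uses $\gamma,\tau_0\ge1/T$ and $\gamma T\ge C\ln T$. Finally, $\langle u_{\hat v},\nabla_wf(\bar\theta^t)\rangle=\epsilon(\bar\alpha^t-1)$. Jensen's inequality and Lemma 3 complete the proof. $\square$

*Proof of Corollary 1.* For $T\ge CT_0$ and $\gamma=\sqrt{n/T}$, Theorem 1 gives

$$\mathrm{Err}(\gamma,T)\lesssim\frac1{\sqrt{nT}}+\frac{n\hat\tau_T^2}T.\tag{15}$$

This proves (a).

For (b), let $T=\lceil\varepsilon T_*\rceil$ and suppose that $\mathrm{Err}(\gamma,T)\le A/\sqrt{nT}$. Two quadratic datasets determine the order of $\gamma$.

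- Take $\ell_z=\frac\lambda2(\theta-\sqrt{2/\lambda})^2$ with $\lambda=\min\{1,1/(2\gamma T)\}$. The squared gradient stays above $\lambda/2$. For large $nT$, this forces $\gamma\gtrsim\sqrt{n/T}$.
- Take $\ell_z=\frac12\|\theta\|^2+\langle e_z-\mathbf 1/N,\theta\rangle$ on $\mathbb R^N$. Since $P_{iz}\le1/2$, the averaged noise has variance at least $1/(2n)$. Hence $\mathbb E\|\bar\theta^t\|^2\ge\frac{\gamma^2}{2n}\sum_{s<t}(1-\gamma)^{2s}\gtrsim\gamma/n$ for $t\ge T/2$. This forces $\gamma\lesssim\sqrt{n/T}$.

The constants here depend only on $A$.

We now check (8), choosing the constants in (b) after $\varepsilon$. The first two conditions follow directly from the hypotheses. For the third, note that $\gamma T\asymp\sqrt{nT}$, $\ln(NT)\lesssim\ln T_*$ and $n\le T_*^{3/5}$. Also,

$$\frac h{\tau_0}\lesssim\frac{nK}{(nT_*)^{1/4}}\le(nT_*)^{1/4}.$$

So the third condition holds once $T_*$ is large. Theorem 2 gives $\mathrm{Err}\gtrsim n\tau_0^2/T\gtrsim\varepsilon^{-1/2}/\sqrt{nT}$, a contradiction for small $\varepsilon$. $\square$

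The last two lemmas concern the networks of Section III-B. Put $\omega_r=(n/r)^\nu/r$, so that $T_r=n^3\omega_r^4$.

**Lemma 4 (Regional Shuffling).** *For all $T$, we have $\hat\tau_T\lesssim\omega_r$. If $T\ge r^2$, then $\hat\tau_T^2\lesssim\omega_r^2\min\{1,T/(mr)\}$.*

**Lemma 5 (Few Copies).** *Let $r\le n/4$ and $h=\lceil(n/r)^\nu\rceil$. Every placement using at most $r$ copies has $\tau_h(P)\gtrsim\omega_r$.*

*Proof of Theorem 3.* The eigenvalue estimate bounds $\kappa_p$ by a constant times $1$, $\ln n$ or $n^{p\nu-1}$, according as $p\nu<1$, $p\nu=1$ or $p\nu>1$. It follows that $T_0\lesssim T_{\rm hom}$, using the term $n^3$ in the minimum when $\nu\ge1$ and the other term when $\nu<1$.

By (15) and Lemma 4, $T_{\rm tr}\lesssim T_r+T_{\rm hom}$. This also settles the case $r\ge r_0$. If $r<r_0$ and $mr\ge T_r$, then every $T\ge CT_{\rm hom}$ satisfies $T\ge r^2$, and

$$\frac{n\hat\tau_T^2}T\lesssim\frac{n\omega_r^2}{\max\{T,mr\}}\le\frac{n\omega_r^2}{\sqrt{TT_r}}=\frac1{\sqrt{nT}}.$$

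This proves (a).

Part (b) follows from Lemma 5 and Corollary 1(b) with $\tau_0=c\omega_r$. Indeed, $h/\tau_0\asymp r$, $T_r\gtrsim(r_0/r)^4T_{\rm hom}$, and $nK^2\lesssim T_{\rm hom}$. $\square$

## V. Conclusions

The best published transient times for homogeneous data can be reached with far fewer than $n$ copies. On tori and expanders we have determined the required number, up to constants, for every dataset size.

The lower bound concerns constant step sizes and uses a dimension polynomial in $N$ and $T$, so low-dimensional models may need fewer copies. We have not shown that $T_{\rm hom}$ itself is optimal.

## Appendix A. Proof of Lemma 1

Let $B_i^s=\nabla\ell_{z_i^{s+1}}(\theta_i^s)-\nabla f(\bar\theta^s)$. Then $\|B_i^s\|\le1+\|X_i^s\|$ and

$$X^t=-\gamma\sum_{s<t}(W^{t-1-s}-J)B^s.$$

Both sure bounds on $X^t$ follow by induction. The sure bound on $U^t$ follows from $\|\xi_i^s\|\le2$.

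By Burkholder's inequality, a Hilbert space martingale whose increments are bounded by constants $\sigma_k$ has fourth moment at most $C(\sum_k\sigma_k^2)^2$. Given $P$, the array $U^t$ is a sum of martingale increments indexed by $(s,i)$. In the seminorm $\langle\cdot,Q\cdot\rangle_n^{1/2}$ with $Q\in\{I-W,I,G\}$, their squared bounds sum to at most

$$\frac{4\gamma^2}n\sum_{s\ge0}\operatorname{tr}\big(QW^{2s}(I-J)\big)\le\frac{4\gamma^2}n\operatorname{tr}(QG).$$

This proves the two moment bounds on $U^t$, and also $\big|\|U^t\|_n^2\big|_2\lesssim\gamma^2\kappa_1$.

Next write $(I-J)F^t=Y^t+R^t$, where $Y_i^t=\nabla f_i(\bar\theta^t)-\nabla f(\bar\theta^t)$. Then $\|R^t\|_n\le\|X^t\|_n$, and A3 gives $\mathbb E\|Y^t\|_G^4\le\hat\tau^2$. Since $\lambda^s(1-\lambda)\le1/(s+1)$,

$$\sum_{s\ge0}\|W^s(I-W)^{1/2}\|\le\sum_{s\ge0}\frac{(1-\rho)^{s/2}}{\sqrt{s+1}}\lesssim\rho^{-1/2}.$$

Let $x=\max_{t\le T}(\mathbb E\|X^t\|_n^4)^{1/4}$. Minkowski's inequality yields

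$$x\le C\gamma\sqrt{\kappa_1}+C\gamma\sqrt{\hat\tau/\rho}+(\gamma/\rho)x.$$

As $\gamma\le\rho/2$, we get $x^2\lesssim\beta$.

Finally, in an eigendirection of $W$ with eigenvalue $\lambda<1$, convexity gives $\|\lambda V-\gamma F\|^2\le\lambda\|V\|^2+\gamma^2\|F\|^2/(1-\lambda)$. Summing over directions and times,

$$\sum_{t<T}\mathcal D(V^t)\le\gamma^2\sum_{t<T}\|F^t\|_G^2\le2\gamma^2\sum_{t<T}\big(\|Y^t\|_G^2+\|X^t\|_n^2/\rho\big).$$

The right side has $|\cdot|_2$ norm at most $CT\gamma^2(\hat\tau+\beta/\rho)\lesssim T\gamma\beta$. $\square$

## Appendix B. Proof of Lemma 2

Define

$$\ell_z^\circ(\theta)=-\frac1\gamma\Big[T^{-3}\operatorname{clip}(s)+\sum_{t\le t_*}\chi\big(16(T^3s-t+1)^2\big)\,\big\langle\operatorname{clip}(\theta[t]),g_t(\theta;z)\big\rangle\Big].$$

The terms of the sum have disjoint supports in $s$. Hence $\|\ell_z^\circ\|_{C^3}\le CT(T^{-3}+T^9T^{-11})\le C/T$.

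Suppose that before step $t$ every clock equals $(t-1)T^{-3}$ and registers $t,t+1,\dots$ are zero. Near the current iterate only the $t$th term of the sum is present, and its cutoff equals one. Its gradient in $\theta[t]$ is $-g_t/\gamma$. Its gradient in every other coordinate vanishes, because $\theta[t]=0$. The first term advances the clock by $T^{-3}$. Induction proves the claim up to step $t_*$, and after that all cutoffs vanish near the iterates. $\square$

## Appendix C. Proof of Lemma 3

Put $k=\lceil400h/\tau_0\rceil$, $\delta=T^{-13}$ and $\Delta=1/(Nk)$. By (8) and $\tau_0\le1/\rho\le1/\gamma$, both $mk$ and $h$ are at most $T/16$. Each register $t<t_*$ has two parts, $x[t]\in\mathbb R^N$ and $Y[t]\in\mathbb R^{N\times N}$. Any part not specified below is written as zero.

*Counting.* At step $t=(l-1)k+j$, with $1\le l\le m$ and $1\le j\le k$, an agent that draws $z$ writes

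$$x[t]=\delta^je_z+\mathbf 1_{\{j>1\}}\,\delta\operatorname{clip}(x[t-1]).$$

This map has $C^3$ norm at most $C\delta$. In (2), an agent reads $x[t-1]$ before it has been mixed. So agent $i$ writes $x[lk]=k\delta^ky_{l,i}$, where $y_{l,i}$ is the empirical distribution of its own $k$ draws in window $l$.

*Reporting.* At step $lk+1+j$, with $0\le j<h$, agent $i$ can read $(W^jy_l)_i$ from $x[lk]$. Every entry of this vector lies in a set $\mathcal F\subset[0,1]$ of at most $nh(k+1)^n$ numbers, which does not depend on $P$.

Each interval $[p\Delta,(p+1)\Delta]\subset[0,1]$ contains an open interval of length $\Delta/(|\mathcal F|+1)$ that avoids $\mathcal F$. Take a smooth staircase function that starts at zero, rises by $\Delta$ inside each chosen interval, and is constant elsewhere. It maps $\mathcal F$ into $\Delta\mathbb Z$ with error at most $\Delta$, and its $C^3$ norm is at most $(NT)^{Cn}$.

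Let $\hat y_{l,j,i}$ be the result of applying this function to each entry of $(W^jy_l)_i$. At step $t$, agent $i$ writes

$$Y[t]=\delta'\sum_{(l,j):\ lk+1+j=t}\hat y_{l,j,i}\,\hat y_{l,j,i}^\top.$$

A factor $\delta'=(NT)^{-C(n+k)}$ makes this map small enough for Lemma 2.

*Deciding.* The matrix $S=\sum_{l,j,i}\hat y_{l,j,i}\hat y_{l,j,i}^\top$ lies in the lattice $\Delta^2\mathbb Z^{N\times N}$. Reporting ends by step $T/8$, so every report is mixed at least $T/10$ times before step $t_*$. At that step, each agent's value of $S'=(n/\delta')\sum_tY[t]$ satisfies

$$\|S'-S\|_F\le n^{3/2}mhNe^{-\rho T/10}\le\Delta^2/4,$$

by (8) and $\rho\ge\gamma$.

For each lattice point $L$, fix a labeling $v(L)$ that maximizes $\tilde v^\top L\tilde v$. At step $t_*$, each agent writes

$$\delta_*\sum_L\chi\big(16\|S'-L\|_F^2/\Delta^4\big)\,u_{v(L)}.$$

The terms have disjoint supports, so $\delta_*=(NT)^{-C'(n+k)}$ meets the $C^3$ requirement for a large absolute constant $C'$. Every agent writes $\delta_*u_{\hat v}$, where $\hat v=v(S)$.

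*Accuracy.* Fix $v$ and let $\zeta_{l,i}=\langle\tilde v,y_{l,i}\rangle-(P\tilde v)_i$. These $N$ variables are independent. Each is an average of $k$ independent centered variables with range of length at most $2$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2/(2k)}$, and integrating against a Gaussian $\lambda$ gives $\mathbb Ee^{k\zeta^2/4}\le\sqrt2$.

By Markov's inequality and a union bound, with probability at least $1-2^{3N/2}e^{-2N}\ge1/2$, every labeling satisfies $\frac1N\sum_{l,i}\zeta_{l,i}^2\le8/k$. Rounding changes each inner product with $\tilde v$ by at most $2N\Delta=2/k$. On this event, the triangle inequality and $\|W\|\le1$ give, for all $v$,

$$\Big|\sqrt{\tilde v^\top S\tilde v/N}-\sqrt{q_h(v)}\Big|\le\sqrt h\,\big(\sqrt{8/k}+2/k\big)\le\sqrt{\tau_0}/4.$$

Therefore $q(\hat v)\ge q_h(\hat v)\ge\tau_0/4$. $\square$

## Appendix D. Proof of Lemma 4

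Give each agent $M=mr$ slots. The $N$ slots of each region are filled by an independent uniform permutation of the samples. Agents draw slots independently of these permutations.

For an array $g$, let $\tilde g$ be $g$ minus its mean over samples. Then $Y=P\tilde g$ has mean zero in each region. With $\phi=GY$, (R1) gives

$$\|Y\|_G^2=\langle Y,\phi-\phi_{\rm reg}\rangle_n\lesssim\|Y\|_n\,(n/r)^{\nu/2}\,\|Y\|_G.$$

Hence

$$\|Pg\|_G^2\lesssim(n/r)^\nu\|P\tilde g\|_n^2.\tag{16}$$

Fix a set $\mathcal S$ containing at most $t$ slots of each agent. Let $(R_{\mathcal S}g)_i$ be $1/M$ times the sum of $\tilde g_z$ over the contents of agent $i$'s slots in $\mathcal S$. We claim that, with probability at least $1-e^{-N}$,

$$\|R_{\mathcal S}g\|_n^2\le\frac{Ct}{rM}\quad\text{for all }g\text{ with }\max_z\|g_z\|\le1.\tag{17}$$

To see this, fix a labeling $v$ and a unit vector $a\in\mathbb R^n$. The labels in the slots come from independent random permutations, so they are negatively associated [17]. For weights of one sign, the moment generating function of their weighted sum is thus at most the product of the individual ones. Splitting $a$ by sign and using Cauchy–Schwarz and Hoeffding's lemma, we get

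$$\mathbb E\exp(\lambda a^\top R_{\mathcal S}v)\le\exp(\lambda^2t/M^2).$$

So $a^\top R_{\mathcal S}v\le4\sqrt{Nt}/M$ except with probability $e^{-4N}$. A union bound over the $2^N$ labelings and a $\frac12$-net of at most $5^n$ unit vectors gives $\|R_{\mathcal S}v\|_n^2\le64t/(rM)$ for all $v$. Now (6) implies (17).

Taking $\mathcal S$ to be all slots gives $\mathbb E\sup_g\|P\tilde g\|_n^4\lesssim r^{-2}+e^{-N}\lesssim r^{-2}$. With (16), this proves the first claim. It also proves the second when $T>M/2$.

Now let $r^2\le T\le M/2$, and let $\mathcal S_t$ be the set of slots drawn by time $t$. Condition on the slots drawn and their contents. This fixes $g^t$, and the remaining samples of each region are uniformly arranged in its unopened slots.

The centered vectors sum to zero over a region, and each agent has between $M/2$ and $M$ unopened slots. So the conditional mean of the unopened contribution to $(P\tilde g^t)_i$ is the regional average of $R_{\mathcal S_t}g^t$ times a factor in $[-2,0]$.

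The deviation from this mean has fourth moment at most $C/M^2$. Indeed, the expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement. This is [18, Theorem 4], whose proof applies to vectors.

Apply (17) to each $\mathcal S_t$, and bound the maximum of the fourth powers of the deviations by their sum. This gives

$$\mathbb E\max_{t\le T}\|P\tilde g^t\|_n^4\lesssim\frac{T^2}{r^2M^2}+Te^{-N}+\frac T{M^2}\lesssim\frac T{r^2M},$$

since $r^2\le T\le M\le N$. Together with (16), this proves the lemma. $\square$

## Appendix E. Proof of Lemma 5

The vector $p_z=mP_{\cdot z}$ is a probability distribution on the agents that store sample $z$. For $\phi\in\mathbb R^n$ with mean $\bar\phi$,

$$\langle\phi,P\tilde v\rangle_n=\frac1N\sum_zv_z\,(p_z^\top\phi-\bar\phi).$$

Choose $v$ to match the signs of the summands. Cauchy–Schwarz and (7) give

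$$\frac1N\sum_z|p_z^\top\phi-\bar\phi|\le\sqrt{\tau_h(P)}\,\Big(2\mathcal D(\phi)+\frac{\|\phi\|_n^2}h\Big)^{1/2}.\tag{18}$$

Thus each sample acts as a quadrature rule on the graph, and $\tau_h$ controls the average error of these rules.

Divide the network into $4r$ regions. Let $\phi=\sum_j\sigma_j\phi_j$, with $\phi_j$ from (R2) and independent uniform signs $\sigma_j$. Then

$$\mathbb E\big[2\mathcal D(\phi)+\|\phi\|_n^2/h\big]\lesssim1/h.$$

At least half of the samples are stored by at most $2r$ agents, and each such sample is absent from at least $2r$ regions. For each of those regions, the coefficient of $\sigma_j$ in $p_z^\top\phi-\bar\phi$ has absolute value at least $c/r$. Khintchine's inequality gives $\mathbb E|p_z^\top\phi-\bar\phi|\gtrsim r^{-1/2}$.

Taking expectations in (18) yields $r^{-1/2}\lesssim\sqrt{\tau_h(P)/h}$, that is, $\tau_h(P)\gtrsim h/r\ge\omega_r$. $\square$
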